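# A gap in the residuals of sparse least trimmed squares regression and the limits of reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse least trimmed squares (LTS) regression fits the lasso to the best $h$ out of $n$ observations. A reweighting step is then meant to restore the good observations that were trimmed. This paper proves a lower bound on the trimmed residuals that limits what this step can achieve. We consider well-conditioned Gaussian designs with $p$ predictors and $\log p=o(n/\log^2 n)$. If the fit has $\kappa h$ nonnegligible coefficients, the trimmed residuals exceed the retained ones by asymptotically at least the factor $1/(1-\kappa)$, apart from $O(\log np)$ observations. This holds for all responses and penalty parameters simultaneously, and the factor is sharp. For outlier-free Gaussian data with bounded signal-to-noise ratio and a nonrandom penalty parameter, two further results are obtained. First, with the default tuning constants, reweighting restores no observation at all once the fit has $df\ge 2h/3$ nonzero coefficients. Asymptotically, at least 25% of the data are then flagged as outliers instead of the nominal 2.5%. Second, for every model size, the residual scale estimate is asymptotically at most $1-df/h$ times the true prediction error.

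## 1. Introduction

Robust regression is used both to fit a model and to find the observations that deviate from it. In high dimensions these aims can interfere. A flexible model follows the observations to which it is fitted, so any observation left out of the fit tends to look outlying. This paper quantifies the effect for the sparse LTS estimator of Alfons, Croux and Gelper (2013).

Let $\mathbf X$ be an $n\times p$ design matrix with rows $\mathbf x_i'$, and let $\mathbf y$ be the response. Fix $\alpha\in(0,1)$ and put $h=\lfloor(n+1)\alpha\rfloor$. For a set $H$ of observations and $\lambda>0$, define
$$
Q(H,\boldsymbol\beta)=\sum_{i\in H}(y_i-\mathbf x_i'\boldsymbol\beta)^2+h\lambda\|\boldsymbol\beta\|_1,\qquad V(H)=\min_{\boldsymbol\beta}Q(H,\boldsymbol\beta), \tag{1.1}
$$
with minimizer $\hat{\boldsymbol\beta}_H$. The raw sparse LTS estimator is $\hat{\boldsymbol\beta}_{H_{\rm opt}}$, where $H_{\rm opt}$ minimizes $V$ over subsets of size $h$ and ties are broken lexicographically. Its breakdown point is $(n-h+1)/n$ in every dimension.

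Since trimming costs efficiency, Alfons, Croux and Gelper (2013) add a reweighting step. Observations with large standardized residuals are flagged, and the lasso is refitted to the others. They recommend $\alpha=0.75$ and a cutoff intended to flag 2.5% of normal data. On clean data, nine out of ten trimmed observations should thus return to the fit.

We show that this improvement can disappear entirely. For Gaussian designs, optimizing over $H$ opens an almost empty band between the retained and the trimmed absolute residuals, whatever the response. We determine the best possible lower bound on the ratio of its endpoints. For sufficiently large models, the trimmed residuals all lie beyond the cutoff, so the estimator confirms its own trimming even when the data contain no outliers.

Excess false alarms of high-breakdown methods are well documented. Pison, Van Aelst and Willems (2002) give simulated correction factors for LTS, and Maronna and Yohai (2010) correct the scale of MM-estimators for large $p/n$. Hardin and Rocke (2005) treat retained and trimmed points differently when calibrating robust distances. For sparse LTS, Yang, Lozano and Aravkin (2018) and Zuo (2025) prove upper bounds on the estimation or prediction error, which do not describe the flagging rule.

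The closest precise results concern untrimmed estimators. El Karoui et al. (2013) relate residuals of convex M-estimators to leave-one-out residuals through a proximal map. For the lasso with $p$ proportional to $n$, the ratio of residual scale to prediction error is asymptotically $1-df/n$ under suitable conditions [Bayati, Erdogdu and Montanari (2013), Bellec (2023)]. Vilucchio et al. (2025) obtain exact asymptotics for nonconvex losses, but require a Lipschitz proximal map, whereas trimming corresponds to a discontinuous one. Gaps caused by such discontinuities appear in nonrigorous replica calculations for the perceptron [e.g., Bouten (1994)]. Our proofs need no asymptotic description of the optimum. They combine the exchange idea of Hawkins (1994) with a leverage bound that holds for all subsets of observations and variables at once.

Section 2 presents the gap and its sharpness. The reweighting step is treated in Section 3 and the scale estimate in Section 4. Section 5 revisits the NCI-60 application, and Section 6 contains a discussion.

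## 2. Residual gap

Limits are taken as $n\to\infty$, and $p$ may depend on $n$. Write $L=\log(np)$. The following condition is assumed throughout.

**(A)** The $\mathbf x_i$ are independent $N(\mathbf 0,\boldsymbol\Sigma)$, the eigenvalues of $\boldsymbol\Sigma$ lie in $[1/K,K]$ for a fixed $K$, and $L=o(n/\log^2n)$.

Almost surely, all lasso fits are then unique and have linearly independent active columns, for every $\mathbf y$ and $\lambda>0$ [Tibshirani (2013)].

Call a subset $H$ of size $h$ *stable* if no exchange of one retained for one trimmed observation lowers $V$. In particular, $H_{\rm opt}$ is stable. Let $r_i=y_i-\mathbf x_i'\hat{\boldsymbol\beta}_H$, with ordered absolute values $|r|_{1:n}\le\dots\le|r|_{n:n}$. A stable subset consists of observations with the $h$ smallest absolute residuals.

Let $df$ be the number of nonzero coefficients of $\hat{\boldsymbol\beta}_H$, and put
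$$
df^*=\#\bigl\{l:\ |\hat\beta_{H,l}|>|r|_{h:n}\,(\log n)/n\bigr\}.
$$
This count omits only coefficients far below the usual $n^{-1/2}$ scale. The proofs of all theorems are in the Appendix.

**Theorem 1.** *Assume (A) and fix $\delta>0$. There is a constant $C=C(\alpha,K,\delta)$ such that the following statements hold with $m=\lceil CL\rceil$, each with probability tending to one.*

(a) *For every $\mathbf y\in\mathbb R^n$, every $\lambda>0$ and every stable subset,*
$$
|r|_{h-m:n}\le\Bigl(1-\frac{df^*}{h}+\delta\Bigr)|r|_{h+m:n}. \tag{2.1}
$$

(b) *If the pairs $(\mathbf x_i,y_i)$ are independent and $\lambda=\lambda_n>0$ is nonrandom, then (2.1) holds for $H_{\rm opt}$ with $|r|_{h+1:n}$ in place of $|r|_{h+m:n}$.*

(c) *If $p=\lfloor\kappa h\rfloor$ for a fixed $\kappa\in(0,1)$, there exist $\mathbf y$ and $\lambda>0$ for which $H_{\rm opt}$ has $df^*=df=p$ and $|r|_{h-m:n}\ge(1-\kappa-\delta)|r|_{h+m:n}$.*

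Part (a) assumes nothing about the response. It covers vertical outliers, misspecified models and any data-driven choice of $\lambda$. It also covers an unpenalized intercept, since the fitted intercept can be subtracted from $\mathbf y$. Part (b) removes all exceptions among the trimmed observations. Part (c) shows that the factor in (a) cannot be improved, even at the global optimum.

The factor has a simple interpretation. With $\kappa=df^*/h$, deleting a typical retained observation gains at least about $r_i^2/(1-\kappa)$. Adding a typical trimmed observation costs at most about $(1-\kappa)r_j^2$. Stability therefore forces $|r_i|\le(1-\kappa)|r_j|$, approximately. The difficulty is that both the subset and the active variables have been selected from the data.

## 3. Reweighting step

For the raw fit, let $\hat\mu$ be the mean of the retained residuals. The raw scale estimate $\hat\sigma_{\rm raw}$ is $k_\alpha$ times the root mean square of the $h$ smallest values of $|r_i-\hat\mu|$, where
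$$
k_\alpha^2=\frac{\alpha}{\nu_\alpha},\qquad \nu_\alpha=\int_{|u|\le\Phi^{-1}((1+\alpha)/2)}u^2\,d\Phi(u).
$$
Observation $i$ is *flagged* if $|r_i-\hat\mu|>z\hat\sigma_{\rm raw}$, with $z=\Phi^{-1}(0.9875)\approx2.2414$.

Put $s^2=h^{-1}\sum_{i\in H_{\rm opt}}r_i^2$. Then $\hat\sigma_{\rm raw}^2\le k_\alpha^2(s^2-\hat\mu^2)$, and the Cauchy–Schwarz inequality gives
$$
|\hat\mu|+z\hat\sigma_{\rm raw}\le c_\alpha s,\qquad c_\alpha=(1+z^2k_\alpha^2)^{1/2}. \tag{3.1}
$$
Thus every observation with $|r_i|>c_\alpha s$ is flagged. For $\alpha=0.75$ we have $k_\alpha\approx1.647$ and $c_\alpha\approx3.825$.

**Corollary 1.** *Assume (A) and fix $\kappa>1-1/c_\alpha$. With probability tending to one, for all $\mathbf y$ and $\lambda>0$ with $df^*\ge\kappa h$, all but $O(L)$ trimmed observations are flagged. In the setting of Theorem 1(b), there are no exceptions.*

Indeed, $s^2\le|r|_{h-m:n}^2+(m/h)|r|_{h+1:n}^2$ and $m=o(n)$. Also $s>0$ whenever $df>0$, by the lasso optimality conditions. For small $\delta$, Theorem 1 therefore gives $c_\alpha s<|r|_{h+m:n}$, and $c_\alpha s<|r|_{h+1:n}$ in the setting of (b).

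For $\alpha=0.75$, the corollary applies with $\kappa=0.74$. On clean data the threshold can be lowered, and $df^*$ can be replaced by the ordinary model size. We use the following model.

**(B)** $y_i=\mathbf x_i'\boldsymbol\beta^*+\varepsilon_i$, with independent $N(0,\sigma^2)$ errors that are independent of $\mathbf X$, where $\sigma>0$ and $\boldsymbol\beta^{*\prime}\boldsymbol\Sigma\boldsymbol\beta^*\le K\sigma^2$. The penalty parameter $\lambda=\lambda_n>0$ is nonrandom.

**Theorem 2.** *Assume (A) and (B), and let $\alpha=0.75$.*

(a) *The probability that $df\ge2h/3$ and some trimmed observation is not flagged tends to zero.*

(b) *There is an absolute constant $c>0$ such that, if $\boldsymbol\Sigma=\mathbf I$, $p/n\to\infty$ and $\lambda\le c\sigma\sqrt{\log(p/n)/n}$, then $df\ge2h/3$ with probability tending to one.*

In this regime the reweighted estimator uses only observations that the raw estimator already used. The false alarm rate is asymptotically at least ten times its nominal value. By (b), this already happens for penalties of the usual order of magnitude with a small constant.

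## 4. Residual scale estimate

Smaller models are affected as well. Under (B), the root mean squared prediction error of a coefficient vector is
$$
\tau(\boldsymbol\beta)=\bigl(\sigma^2+(\boldsymbol\beta-\boldsymbol\beta^*)'\boldsymbol\Sigma(\boldsymbol\beta-\boldsymbol\beta^*)\bigr)^{1/2}.
$$

**Theorem 3.** *Assume (A) and (B). For every fixed $\delta>0$, with probability tending to one,*
$$
\hat\sigma_{\rm raw}\le\Bigl(1-\frac{df}{h}+\delta\Bigr)\tau(\hat{\boldsymbol\beta}_{H_{\rm opt}}). \tag{4.1}
$$

This extends one direction of the lasso relation mentioned in the Introduction to the global optimum of the trimmed problem. No sparsity of $\boldsymbol\beta^*$ is needed, and $p$ may be much larger than $n$. By a union bound, Theorems 2(a) and 3 remain valid if $\lambda$ is selected in any way from a fixed number of nonrandom candidates.

Given the data, the residual of a new clean observation is $N(0,\tau^2)$. Among intervals of a given length, the centered one has the largest normal probability. The new observation is therefore flagged with conditional probability at least $2\Phi(-z(1-df/h))-o_P(1)$. Table 1 evaluates this bound.

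**Table 1.** Asymptotic lower bound on the false alarm rate for a new clean observation

| $df/h$ | 0 | 0.10 | 0.25 | 0.50 | 0.75 |
|---|---|---|---|---|---|
| Rate | 2.5% | 4.4% | 9.3% | 26.2% | 57.5% |

## 5. The NCI-60 application

Alfons, Croux and Gelper (2013) analyze $n=59$ cancer cell lines with $p=22{,}283$ genes and $h=45$. Their raw fit contains 32 genes. Reweighting restores one observation, and the 13 flagged cell lines are taken as evidence that a robust method is needed.

Here $df/h\approx0.71$, which exceeds the threshold of Theorem 2. The theorem does not apply literally: the sample is small, gene expressions need not satisfy (A), and the fit uses standardization, a data-driven penalty and an approximate algorithm. Nevertheless, flagging 13 of the 14 trimmed observations is close to what the theorem predicts for clean data. At this model size, the count alone should not be read as evidence of contamination.

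## 6. Conclusions and discussion

The breakdown point of sparse LTS is independent of the dimension, but the benefit of reweighting depends on the size of the selected model. For Gaussian designs, the optimal subset separates itself from the remaining observations by a factor governed by $df^*/h$. It is therefore advisable to report the relative model size together with any list of detected outliers.

The factor in Theorem 1(a) is sharp. We do not claim that the threshold $2/3$ is optimal, or that (4.1) is asymptotically an equality. The results concern stable or optimal subsets, and a fixed point of concentration steps need not be stable. Calibrating the flagging rule exactly would require the limiting residual distribution, which is not determined here.

## Appendix: Proofs

Norms without a subscript are Euclidean or operator norms. Constants $C$ do not depend on $n$ and may change between lines. An event is *overwhelming* if its failure probability decays faster than every power of $n$. Put $\ell=(\log n)^{2/3}$, so that $e^{-c\ell^2}$ decays at such a rate while $\ell=o(\log n)$.

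We use three standard Gaussian facts [Ledoux (2001), Davidson and Szarek (2001)].

- A standard Gaussian vector is farther than $t$ from a given set of probability at least $1/2$ with probability at most $e^{-t^2/2}$.
- A 1-Lipschitz function of such a vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
- For $N\ge k$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt N\pm(\sqrt k+t)$ with probability at least $1-2e^{-t^2/2}$.

The last fact and a union bound show that the following event is overwhelming:
$$
\text{every submatrix of }\mathbf X\text{ with at most }n\text{ columns has norm at most }C\sqrt{nL}. \tag{A.1}
$$

### A.1. Uniform leverages and exchanges

Fix $b\in[0,1)$, $\eta\in(0,1)$ and an integer $q\ge1$. Put $k=\lfloor bh\rfloor$ and $\theta=b/(1-b)$. Call $(H,B)$ *admissible* if $h-q\le|H|\le h$ and $B$ is a set of $k$ variables. Let $\pi_i=b$ for $i\in H$ and $\pi_i=\theta$ for $i\notin H$.

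A set $T$ of observations is *good* for $(H,B)$ if there are vectors $\mathbf u_i\in\mathbb R^p$, $i\in T$, supported on $B$, such that for all $i,j\in T$,
$$
\|\mathbf u_i\|_\infty\le \frac{C\ell}{n},\qquad
|\mathbf x_i'\mathbf u_j-\pi_i1_{\{i=j\}}|\le\eta,\qquad
|\mathbf u_i'\mathbf X_H'\mathbf X_H\mathbf u_j-\pi_i1_{\{i=j\}}|\le\eta. \tag{A.2}
$$

**Lemma 1.** (a) *With overwhelming probability, every admissible pair has a good set that omits at most $CL$ observations.*

(b) *Let $I$ be a fixed set of at most $q$ observations. Let $\mathcal F$ be a $\sigma$-field that determines the rows of $\mathbf X$ outside $I$ and is independent of the rows in $I$. If $(H,B)$ is admissible and $\mathcal F$-measurable with $H\cap I=\emptyset$, then with overwhelming probability the good set in (a) can be chosen to contain $I$. Moreover, $\mathbf u_j=\boldsymbol\Gamma\mathbf x_j$ for $j\in I$, where $\boldsymbol\Gamma$ is $\mathcal F$-measurable and $\|\boldsymbol\Gamma\|\le C/n$.*

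**Proof.** For $b=0$, take all $\mathbf u_i=\mathbf 0$. Otherwise fix $(H,B)$, and let $\boldsymbol\Sigma_B$ be the corresponding principal submatrix. The matrix $\mathbf Z$ with rows $\mathbf z_i'=\mathbf x_{i,B}'\boldsymbol\Sigma_B^{-1/2}$ is standard Gaussian. Call a matrix $\mathbf W$ of the same size, with rows $\mathbf w_i'$, *regular* if $\mathbf N=(\mathbf W_H'\mathbf W_H)^{-1}$ exists and, for all $i,j$,
$$
\begin{gathered}
\|\mathbf W\|\le C\sqrt n,\qquad\|\mathbf N\|\le C/n,\qquad|\operatorname{tr}\mathbf N-\theta|\le n^{-1/3},\\
|\mathbf w_i'\mathbf N\mathbf w_j-\pi_i1_{\{i=j\}}|\le n^{-1/3},\qquad\|\boldsymbol\Sigma_B^{-1/2}\mathbf N\mathbf w_i\|_\infty\le C\ell/n.
\end{gathered}\tag{A.3}
$$

First, $\mathbf Z$ itself is regular with overwhelming probability. The norm bounds follow from the singular value bounds. Each diagonal entry of $\mathbf N$ is the reciprocal of a $\chi^2_{|H|-k+1}$ variable, so $\operatorname{tr}\mathbf N=\theta+O(\ell/\sqrt n)$. For $j\notin H$, conditioning on the other rows and applying Gaussian concentration gives
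$$
\mathbf z_j'\mathbf N\mathbf z_j=\operatorname{tr}\mathbf N+O(\ell/\sqrt n),\quad
\mathbf z_i'\mathbf N\mathbf z_j=O(\ell/\sqrt n)\ \ (i\ne j),\quad
\|\boldsymbol\Sigma_B^{-1/2}\mathbf N\mathbf z_j\|_\infty=O(\ell/n). \tag{A.4}
$$
For $j\in H$, the same estimates hold for the inverse $\mathbf N_{(j)}$ computed without row $j$. Then (A.3) follows from $\mathbf N\mathbf z_j=\mathbf N_{(j)}\mathbf z_j/(1+\mathbf z_j'\mathbf N_{(j)}\mathbf z_j)$ and $\theta/(1+\theta)=b$.

Second, we pass to all pairs at once. The regular matrices form a closed set of Gaussian measure at least $1/2$. Except with probability $e^{-2nL}$, we can therefore write
$$
\mathbf Z=\mathbf W+\mathbf E,\qquad\mathbf W\text{ regular},\qquad\|\mathbf E\|_F^2\le4nL.
$$
There are at most $2^np^n\le e^{nL}$ admissible pairs, so with overwhelming probability each has such a decomposition.

Compute $\mathbf N$ from $\mathbf W$, and let $\mathbf u_i$ equal $\boldsymbol\Sigma_B^{-1/2}\mathbf N\mathbf w_i$ on $B$. Then
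$$
\mathbf X\mathbf u_i=\mathbf W\mathbf N\mathbf w_i+\mathbf E\mathbf N\mathbf w_i,\qquad
\sum_i\|\mathbf E\mathbf N\mathbf w_i\|^2\le\|\mathbf E\|_F^2\|\mathbf N\|^2\|\mathbf W\|^2\le CL.
$$
The set $T=\{i:\|\mathbf E\mathbf N\mathbf w_i\|\le\eta'\}$ thus omits at most $CL/\eta'^2$ indices. Since $(\mathbf W_H\mathbf N\mathbf w_i)'(\mathbf W_H\mathbf N\mathbf w_j)=\mathbf w_i'\mathbf N\mathbf w_j$, (A.3) implies (A.2) for a sufficiently small constant $\eta'$. This proves (a).

For (b), carry out this construction on the rows outside $I$, so that $\mathbf W$ and $\mathbf E$ are $\mathcal F$-measurable. Append the true rows $\mathbf z_j'$, $j\in I$, to $\mathbf W$, and append zero rows to $\mathbf E$. Conditionally on $\mathcal F$, the estimates (A.4) apply to the new rows, with $\mathbf w_i$ in place of $\mathbf z_i$. In addition, with overwhelming probability,
$$
\|\mathbf E\mathbf N\mathbf z_j\|\le\ell\|\mathbf E\mathbf N\|_F\le C\ell\sqrt{L/n}\to0.
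$$
Hence $T\cup I$ is good. Take $\boldsymbol\Gamma=\boldsymbol\Sigma_B^{-1/2}\mathbf N\boldsymbol\Sigma_B^{-1/2}$, padded with zeros. $\square$

**Lemma 2.** *Let $T$ be good for $(H,B)$, and let $D\subseteq T\cap H$ and $J\subseteq T\setminus H$ have at most $q$ elements each. For a vector $\boldsymbol\beta$ with residuals $r_i$, put*
$$
\mathbf v=-\frac1{1-b}\sum_{i\in D}r_i\mathbf u_i+(1-b)\sum_{j\in J}r_j\mathbf u_j.
$$
*Suppose $|\beta_l|>\|\mathbf v\|_\infty$ for all $l\in B$. Let $\mathbf g=\nabla_BQ(H,\boldsymbol\beta)$ be the gradient in the coordinates $B$, padded with zeros. Then*
$$
Q\bigl((H\setminus D)\cup J,\boldsymbol\beta+\mathbf v\bigr)\le Q(H,\boldsymbol\beta)+\mathbf g'\mathbf v-\Bigl(\frac1{1-b}-C_0\eta\Bigr)\sum_{i\in D}r_i^2+(1-b+C_0\eta)\sum_{j\in J}r_j^2,
$$
*where $C_0$ depends only on $b$ and $q$.*

**Proof.** No coefficient changes sign, so $Q(H,\boldsymbol\beta+\mathbf v)=Q(H,\boldsymbol\beta)+\mathbf g'\mathbf v+\|\mathbf X_H\mathbf v\|^2$. By (A.2), up to errors of order $\eta\sum_{D\cup J}r_i^2$,
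$$
\|\mathbf X_H\mathbf v\|^2=\frac b{(1-b)^2}\sum_Dr_i^2+b(1-b)\sum_Jr_j^2,
$$
$$
\sum_D(r_i-\mathbf x_i'\mathbf v)^2=\frac1{(1-b)^2}\sum_Dr_i^2,\qquad
\sum_J(r_j-\mathbf x_j'\mathbf v)^2=(1-b)^2\sum_Jr_j^2.
$$
Add the first and third expressions and subtract the second. $\square$

### A.2. Proof of Theorem 1

(a) Apply Lemma 1(a) with $q=1$ and a small $\eta$ to the finitely many multiples $b$ of $\delta/2$ in $(0,1)$. Choose $m$ larger than the number of omitted observations.

Consider any $\mathbf y$, $\lambda$ and stable $H$. If $df^*/h\le\delta$, then (2.1) is trivial. Otherwise let $b$ be the largest multiple of $\delta/2$ strictly below $df^*/h$. Let $B$ consist of the first $\lfloor bh\rfloor$ variables counted by $df^*$. The good set contains some $i\in H$ with $|r_i|\ge|r|_{h-m:n}$ and some $j\notin H$ with $|r_j|\le|r|_{h+m:n}$.

Suppose that $|r_i|>(1-b+\delta/2)|r_j|$. We apply Lemma 2 at $\hat{\boldsymbol\beta}_H$ with $D=\{i\}$ and $J=\{j\}$. Both residuals are at most $C|r|_{h:n}$ in absolute value, so $\|\mathbf v\|_\infty\le C|r|_{h:n}\ell/n$. The hypothesis of the lemma therefore holds for large $n$. Optimality of the lasso fit gives $\mathbf g=\mathbf 0$. The exchange changes $V$ by at most
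$$
r_i^2\Bigl(-\frac1{1-b}+C_0\eta+\frac{1-b+C_0\eta}{(1-b+\delta/2)^2}\Bigr).
$$
This is negative if $\eta$ is small enough in terms of $\delta$, which contradicts stability. Hence $|r_i|\le(1-b+\delta/2)|r_j|$, and (2.1) follows from $b\ge df^*/h-\delta/2$.

(b) For each $j$, let $H^{(j)}$ be the first optimal subset among those not containing $j$. Define $b$ and $B$ as above from its fit, using its largest retained absolute residual in the definition of $df^*$. These choices depend only on the other observations. By Lemma 1(b) and a union bound, with overwhelming probability each $j$ belongs to a good set for its own pair. If $j\notin H_{\rm opt}$, then $H^{(j)}=H_{\rm opt}$. The argument in (a) thus applies to every trimmed observation.

(c) Let $H=\{1,\dots,h\}$, $\mathbf G=\mathbf X_H'\mathbf X_H$ and $b=\kappa$, and let $B$ contain all variables. By the first step of the proof of Lemma 1, with probability tending to one,
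$$
\mathbf x_i'\mathbf G^{-1}\mathbf x_j=\pi_i1_{\{i=j\}}+O(n^{-1/3})\quad\text{for all }i,j. \tag{A.5}
$$
Choose $\mathbf r_H$ to be a vertex of the polytope $\{\mathbf w:\mathbf X_H'\mathbf w=\mathbf 0,\ \|\mathbf w\|_\infty\le1\}$. At least $h-p$ of its entries are $\pm1$. Set $r_j=(1+\delta)/(1-\kappa)$ for $h<j\le h+m$, and $r_j=R$ for $j>h+m$. Put $\mathbf y=\mathbf X\mathbf 1+\mathbf r$.

Take $\lambda=0$ first, so that the fit on $H$ is $\mathbf 1$. If a subset $H'$ of size $h$ contains an index above $h+m$, the indicator vector of these indices almost surely lies outside the column space of $\mathbf X_{H'}$. Hence $V(H')>V(H)$ for large $R$.

Every other competitor has the form $H'=(H\setminus D)\cup J$ with $|D|=|J|=d$, $1\le d\le m$, and
$$
V(H')-V(H)=\min_{\mathbf v}\Bigl\{\mathbf v'\mathbf G\mathbf v-\sum_D(r_i-\mathbf x_i'\mathbf v)^2+\sum_J(r_j-\mathbf x_j'\mathbf v)^2\Bigr\}.
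$$
By $\mathbf G$-orthogonal projection, it suffices to consider $\mathbf v=\sum_{D\cup J}t_i\mathbf G^{-1}\mathbf x_i$. Since $m=O(\log n)$ here, the error matrix in (A.5) restricted to $D\cup J$ has norm $o(1)$. The expression in braces is therefore at least
$$
\sum_D\bigl[\kappa t_i^2-(r_i-\kappa t_i)^2\bigr]+\sum_J\bigl[\theta t_j^2+(r_j-\theta t_j)^2\bigr]-o(1)(\|\mathbf t\|^2+d).
$$
Each bracket is a strictly convex quadratic, with minimum $-r_i^2/(1-\kappa)$ or $(1-\kappa)r_j^2$, respectively. Uniformly in $H'$,
$$
V(H')-V(H)\ge d\Bigl(\frac{(1+\delta)^2-1}{1-\kappa}-o(1)\Bigr)>0.
$$
So $H$ is the unique optimum, $df^*=p$, and
$$
|r|_{h-m:n}/|r|_{h+m:n}=(1-\kappa)/(1+\delta)>1-\kappa-\delta.
$$
By continuity, the strict inequalities persist for small $\lambda>0$. $\square$

### A.3. Proof of Theorem 2

From now on (A) and (B) hold. By rescaling, we may take $\sigma=1$. With probability tending to one, $\|\boldsymbol\varepsilon\|\le2\sqrt n$ and
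$$
hs^2\le Q(H_{\rm opt},\mathbf 0)\le\|\mathbf y\|^2\le Cn. \tag{A.6}
$$

**Lemma 3.** *Fix $M,\delta>0$. There is $R_0=R_0(\alpha,\delta)$ such that, with probability tending to one, the lasso fit on every subset $H$ of size $h$ has the following properties.*

(a) *Fewer than $\delta h$ of its nonzero coefficients have absolute value at most $M(\log n)/n$.*

(b) *If $df\le(1-\delta)h$, then $\|\mathbf r_H\|>\sqrt n/R_0$.*

**Proof.** Condition on a design satisfying (A.1), and fix $H$. The response space is partitioned according to the signs of the lasso solution. On a part with active set $A$, the solution is affine in $\mathbf y_H$, with derivative the pseudoinverse $\mathbf X_{H,A}^+$.

Let $S$ be a measurable set of responses with $\|\boldsymbol\varepsilon_H\|\le2\sqrt n$. Suppose a piecewise affine map on $S$ is at most $2^n$-to-one, moves each point by at most $\sqrt n$, and has Jacobian determinant at least $R^{\delta h}$. It lowers the Gaussian density by at most the factor $e^{5n/2}$, so a change of variables gives
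$$
P(S\mid\mathbf X)\le2^ne^{5n/2}R^{-\delta h}. \tag{A.7}
$$

For responses violating (a), let $F$ index the first $\lceil\delta h\rceil$ small nonzero coefficients, and use the map
$$
\mathbf y_H\mapsto\mathbf y_H+(R-1)\mathbf X_{H,F}\hat{\boldsymbol\beta}_{H,F}.
$$
By the optimality conditions, it multiplies these coefficients by $R$ and preserves the other coefficients and the residuals. The image determines $A$, and together with $F\subseteq A$ it determines the preimage. The map is thus at most $2^n$-to-one. Its determinant is $R^{|F|}$. By (A.1), it moves points by at most $CMR\sqrt L\log n$. We may therefore take $R=\sqrt n/(CM\sqrt L\log n)$, which tends to infinity.

For responses violating (b), use $\mathbf y_H\mapsto\mathbf y_H+(R_0-1)\mathbf r_H$. This map is injective, because the lasso fit of the image with penalty parameter $R_0\lambda$ is the original fit. Its determinant is $R_0^{h-df}$, and it moves points by at most $\sqrt n$.

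In both cases, the sum of (A.7) over at most $2^n$ subsets tends to zero, provided $R_0$ is large enough. $\square$

**Lemma 4.** *Let $\alpha=0.75$ and $m=o(n)$, and write $s_H=\|\mathbf r_H\|/\sqrt h$. With probability tending to one, no subset $H$ of size $h$ with $s_H>0$ has $|r_i|\le4s_H$ for all $i\in H$ and $|r_i|\le1.3s_H$ for all but $m$ of these indices.*

**Proof.** For fixed $H$, multiplying $(\mathbf X_H,\mathbf y_H)$ from the left by an orthogonal matrix preserves its law and the lasso fit. The direction of a nonzero $\mathbf r_H$ is therefore distributed as that of $\boldsymbol\xi\sim N(\mathbf 0,\mathbf I_h)$.

The event $h-1\le\|\boldsymbol\xi\|^2\le h$ is independent of the direction of $\boldsymbol\xi$ and has probability of order $h^{-1/2}$. On this event, the property in the lemma implies that all $|\xi_i|\le4$ and all but $m$ satisfy $|\xi_i|\le1.3$. Bound the indicator of $\|\boldsymbol\xi\|^2\ge h-1$ by $\exp\{\frac52(\|\boldsymbol\xi\|^2-h+1)\}$. The probability for fixed $H$ is then at most
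$$
C\sqrt h\binom hm e^{40m}e^{-5(h-1)/2}\Bigl(\sqrt{2/\pi}\int_0^{1.3}e^{2u^2}du\Bigr)^{h-m}\le e^{o(n)}(0.46)^h,
$$
since termwise integration shows that the integral is below $7.01$. There are $\binom nh\le e^{o(n)}(4^{4/3}/3)^h$ subsets, and $0.46\cdot4^{4/3}/3<0.98$. $\square$

**Proof of Theorem 2.** (a) Suppose that $df\ge2h/3$ and some trimmed observation is not flagged. Then $s>0$, and (3.1) gives
$$
|r|_{h:n}\le|r|_{h+1:n}\le3.83\,s.
$$
By (A.6), $|r|_{h:n}$ is bounded by a constant, so Lemma 3(a) yields $df^*\ge df-\delta h$. Theorem 1(b) now gives
$$
|r|_{h-m:n}\le(1/3+2\delta)\,3.83\,s<1.3\,s
$$
for small $\delta$. By Lemma 4, this has probability tending to zero.

(b) If $\boldsymbol\Sigma=\mathbf I$, $p/n\to\infty$ and $p\le e^n$, then with probability tending to one,
$$
\|\mathbf X'\mathbf w\|_\infty\ge c_0\sqrt{\log(p/n)}\,\|\mathbf w\|\quad\text{for all }\mathbf w\in\mathbb R^n,
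$$
where $c_0>0$ is absolute [Gluskin (1989)]. Apply this to $\mathbf r_H$ padded with zeros. Since $\|\mathbf X_H'\mathbf r_H\|_\infty\le h\lambda/2$, we obtain $\|\mathbf r_H\|\le c\sqrt n/(2c_0)$. For small $c$, Lemma 3(b) with $\delta=1/3$ completes the proof. $\square$

### A.4. Proof of Theorem 3

We remove a random block of observations, optimize without it, and then put its best-fitting members back. Fix a small $\delta>0$. It suffices to prove (4.1) with $C\delta$ in place of $\delta$, where $C$ does not depend on $\delta$.

Write $H=H_{\rm opt}$ and $\tau=\tau(\hat{\boldsymbol\beta}_H)\ge1$. If $\tau>1/\delta$, the claim follows from (A.6) and $\hat\sigma_{\rm raw}\le k_\alpha s$. It remains to treat the event $\tau\le1/\delta$.

For a fixed subset $H'$ of size $h$, the residuals outside $H'$ are conditionally independent $N(0,\tau(\hat{\boldsymbol\beta}_{H'})^2)$. For a large constant $C$ we have $2^n(2\Phi(-C))^{n-h}\to0$. A union bound therefore shows that, with probability tending to one,
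$$
|r|_{h:n}\le|r|_{h+1:n}\le C\tau. \tag{A.8}
$$

Let $\mathcal G$ be the finite grid of pairs $(b,t)$ of multiples of $\delta$ with $0\le b<1$ and $1\le t\le1/\delta+2\delta$. Let $q$ be a large fixed integer, and choose $\eta$ so that $C_0\eta\le\delta$ in Lemma 2 for all these $b$. Draw a set $I$ of $q$ observations uniformly at random, independently of the data.

*Step 1: adding observations.* For $(b,t)\in\mathcal G$ and $0\le d\le q$, let $\mathcal C_{b,t,d}$ consist of all $(H',B',\boldsymbol\beta)$ with
$$
\begin{gathered}
H'\cap I=\emptyset,\qquad|H'|=h-d,\qquad|B'|=\lfloor bh\rfloor,\qquad\tau(\boldsymbol\beta)\le t,\\
|\beta_l|\ge(\log n)/n\ \text{ for }l\in B',\qquad\|\nabla_{B'}Q(H',\boldsymbol\beta)\|\le(n^3L)^{1/4}.
\end{gathered}
$$
This class is compact and does not depend on the observations in $I$. If it is nonempty, measurably choose a minimizer of $Q(H',\boldsymbol\beta)$ over it, with value $U_{b,t,d}$.

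Condition on $I$ and the observations outside it. The residuals in $I$ at this minimizer are $\tau(\boldsymbol\beta)\xi_j$, with independent standard normal $\xi_j$. Let $J$ index the $d$ smallest $|\xi_j|$, and apply Lemmas 1(b) and 2 with $D=\emptyset$. Here $\|\mathbf v\|_\infty=O_P(\ell/n)$, so Lemma 2 applies with probability tending to one. Each $\mathbf g'\boldsymbol\Gamma\mathbf x_j$ is centered with conditional standard deviation $O((L/n)^{1/4})$, so $\mathbf g'\mathbf v=o_P(1)$. Global optimality of $H$ gives
$$
V(H)\le U_{b,t,d}+(1-b+\delta)t^2\sum_{j\in J}\xi_j^2+o_P(1). \tag{A.9}
$$

Choose $\delta'>0$ with $\alpha+2\delta'<1$ and $\nu_{\alpha+2\delta'}<\nu_\alpha+\delta$. Consider the $\xi_j$ in the central normal interval of probability $\alpha+2\delta'$. Hoeffding's inequality, applied to their number and to their sum of squares, gives
$$
\sum_{j\in J}\xi_j^2\le q(\nu_\alpha+\delta)\qquad\text{if }d\le(\alpha+\delta')q, \tag{A.10}
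$$
except with probability $2e^{-cq}$, where $c>0$ does not depend on $q$. This holds for all nonempty classes at once, except with probability $2|\mathcal G|(q+1)e^{-cq}$.

*Step 2: deleting observations.* By Lemma 3(a), with probability tending to one we can choose $(b,t)\in\mathcal G$ with
$$
b\ge df/h-2\delta,\qquad\tau+\delta\le t\le\tau+2\delta,
$$
and a set $B$ of $\lfloor bh\rfloor$ coefficients of $\hat{\boldsymbol\beta}_H$ that exceed $2(\log n)/n$ in absolute value. The good set for $(H,B)$ from Lemma 1(a) is independent of $I$ and omits $o(n)$ indices. It therefore contains $I$ with probability tending to one.

Put $D=I\cap H$ and $d=|D|$, and apply Lemma 2 at $\hat{\boldsymbol\beta}_H$ with $J=\emptyset$. By (A.2) and (A.8),
$$
\|\mathbf v\|_\infty=O(\ell/n),\qquad\|\mathbf v\|=o(1),\qquad\|\mathbf X_H\mathbf v\|=O(1).
$$
Moreover, $\nabla_BQ(H,\hat{\boldsymbol\beta}_H)=\mathbf 0$ implies
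$$
\nabla_BQ(H\setminus D,\hat{\boldsymbol\beta}_H+\mathbf v)=2\mathbf X_{D,B}'\mathbf r_D+2\mathbf X_{H\setminus D,B}'\mathbf X_{H\setminus D}\mathbf v.
$$
By (A.1), this has norm $O(\sqrt{nL})=o((n^3L)^{1/4})$. Hence $(H\setminus D,B,\hat{\boldsymbol\beta}_H+\mathbf v)$ belongs to $\mathcal C_{b,t,d}$, and Lemma 2 yields
$$
U_{b,t,d}\le V(H)-\frac{1-\delta}{1-b}\sum_{i\in D}r_i^2. \tag{A.11}
$$

*Step 3: comparison.* Given the data, $I$ is a simple random sample, and the retained residuals are bounded by (A.8). By Chebyshev's inequality, except with probability $C_\delta/q$,
$$
d\le(\alpha+\delta')q,\qquad\frac1q\sum_{i\in D}r_i^2\ge\frac hns^2-\delta^2.
$$
Combining these bounds with (A.9)–(A.11) gives
$$
\frac hns^2\le\frac{(1-b+\delta)^2t^2(\nu_\alpha+\delta)}{1-\delta}+\delta^2+o_P(1).
$$
Now $\hat\sigma_{\rm raw}^2\le\alpha s^2/\nu_\alpha$, $h/n\to\alpha$ and $\tau\ge1$. It follows that $\hat\sigma_{\rm raw}\le(1-df/h+C\delta)\tau$, with $C$ depending only on $\alpha$. The upper limit of the failure probability is at most $C_\delta/q+2|\mathcal G|(q+1)e^{-cq}$. Letting $q\to\infty$ proves the theorem. $\square$

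## References

Alfons, A., Croux, C. and Gelper, S. (2013). Sparse least trimmed squares regression for analyzing high-dimensional large data sets. *Ann. Appl. Stat.* **7** 226–248.

Bayati, M., Erdogdu, M. A. and Montanari, A. (2013). Estimating LASSO risk and noise level. *Advances in Neural Information Processing Systems* **26**.

Bellec, P. C. (2023). Out-of-sample error estimation for M-estimators with convex penalty. *Inf. Inference* **12**. arXiv:2008.11840.

Bouten, M. (1994). Replica symmetry instability in perceptron models. *J. Phys. A* **27** 6021–6023.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110** 14557–14562.

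Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* **64** 85–96.

Hardin, J. and Rocke, D. M. (2005). The distribution of robust distances. *J. Comput. Graph. Statist.* **14** 928–946.

Hawkins, D. M. (1994). The feasible solution algorithm for least trimmed squares regression. *Comput. Statist. Data Anal.* **17** 185–196.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* Amer. Math. Soc.

Maronna, R. A. and Yohai, V. J. (2010). Correcting MM estimates for "fat" data sets. *Comput. Statist. Data Anal.* **54** 3168–3173.

Pison, G., Van Aelst, S. and Willems, G. (2002). Small sample corrections for LTS and MCD. *Metrika* **55** 111–123.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electron. J. Stat.* **7** 1456–1490.

Vilucchio, M., Dandi, Y., Pirio Rossignol, M., Gerbelot, C. and Krzakala, F. (2025). Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula. arXiv:2502.20003.

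Yang, E., Lozano, A. C. and Aravkin, A. (2018). A general family of trimmed estimators for robust high-dimensional data analysis. *Electron. J. Stat.* **12** 3519–3553.

Zuo, Y. (2025). Non-asymptotic analysis of the performance of the penalized least trimmed squares in sparse models. arXiv:2501.04946.
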